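\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\T}{\mathsf{T}}
\newcommand{\Sp}{\mathsf{S}}
\newcommand{\U}{\mathsf{U}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\Y}{\mathsf{Y}}
\newcommand{\Z}{\mathsf{Z}}
\newcommand{\sq}[1]{\mathsf{#1}}
\newcommand{\val}[1]{\textsf{#1}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\DiffBest}{\textsc{DiffBest}}

\begin{document}

\title{Minimal-Transitive Sequences for Preferences over Taxonomic Domains Exist Only in the Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Preferences over taxonomic domains can be rewritten by an operator $\T$, which enforces transitivity, and an operator $\Sp$, which lets specific statements prevail over generic ones. Ciaccia, Martinenghi and Torlone stated that every sequence of these operators is equivalent to one of eight, and that $\sq{TST}$ and $\sq{STST}$ are the minimal transitive ones. We show that both can be strictly improved. We use their language, in which a statement may have several clauses, and their operators, which discard subsumed statements. We determine the whole containment order between sequences. It is infinite, and no finite sequence is minimal among the transitive ones. Alternating the operators nevertheless always reaches a fixpoint, and the two resulting limits are the only minimal-transitive sequences once limits are admitted. They never return more best tuples than $\sq{TST}$ and $\sq{STST}$, respectively, and may return one tuple where those return the whole relation. On a domain of $N$ tuples, the worst-case number of rounds to the fixpoint is $2^{N^2-O(N)}$. For finite taxonomies and a fixed number of attributes, deciding a preference is EXPTIME-complete under the two limits, and already under $\sq{TST}$ and $\sq{STST}$.
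\end{abstract}

\section{Introduction}\label{sec:intro}

People state preferences at different levels of detail, and a general rule often comes with exceptions. A system that selects the best items must let the exceptions prevail. It must also keep preferences transitive, since otherwise there may be no best item. Ciaccia, Martinenghi and Torlone~\cite{CMT21,CMT25} address these needs with two rewriting operators, the transitive closure $\T$ and the specificity-based refinement $\Sp$. Either operator can undo the work of the other, as happens in our running example.

\begin{example}\label{ex:drinks}
On a caf\'e's menu, ristretto is a kind of espresso and espresso is a kind of coffee. A customer likes tea better than coffee, except that she likes espresso better than tea. An old entry in her profile says, in a single statement, that tea beats any coffee other than ristretto and that juice beats soda. She has also said that soda beats juice. Should she be offered tea or espresso?
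\end{example}

Specificity suggests espresso. Yet the sequence $\sq{TST}$ leaves the two drinks tied, and it takes the longer sequence $\sq{TSTST}$ to break the tie.

The main result of~\cite{CMT21,CMT25} says that this cannot happen. It states that $\sq{TS}$ is equivalent to $\sq{TSTS}$, that only eight sequences therefore matter, and that $\sq{TST}$ and $\sq{STST}$ are the \emph{minimal-transitive} ones, i.e., the transitive sequences whose residual conflicts no other transitive sequence can reduce \cite[Lemma~4, Theorems~2 and~5]{CMT25}. Example~\ref{ex:drinks} contradicts these three statements, and so reopens the question they answer.

\medskip\noindent
\textbf{Problem.} \emph{To determine how far conflicts can be reduced by $\T$ and $\Sp$ without giving up transitivity, and at what cost.}
\medskip

We solve this problem for the language and the operators of~\cite{CMT25}. Our contributions are:
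\begin{itemize}
\item a counterexample, on six values, to the reduction to eight sequences (Section~\ref{sec:operators});
\item the exact containment order between all sequences, which shows that no finite sequence is minimal-transitive (Section~\ref{sec:sequences});
\item two computable limit sequences that strictly improve on $\sq{TST}$ and $\sq{STST}$, and are the only minimal-transitive ones when limits are admitted (Section~\ref{sec:sequences});
\item the exact worst-case gain in result size, a bound on the number of rounds whose exponent is asymptotically exact, and the complexity of every sequence for finite taxonomies and a fixed number of attributes (Section~\ref{sec:computing}).
\end{itemize}
Section~\ref{sec:related} discusses related works and Section~\ref{sec:conclusions} concludes. Proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}

We recall the models of~\cite{CMT25}, using set notation.

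\subsection{Data Model}

A \emph{taxonomy} is a partially ordered set of values. It is \emph{flat} if distinct values are incomparable. Fix attributes $A_1,\dots,A_d$, each with a taxonomy. A \emph{t-tuple} assigns to each attribute a value of its taxonomy. The set of all t-tuples is $\mathcal T$, and a \emph{t-relation} is a finite subset of $\mathcal T$. When $d=1$ we identify t-tuples with values.

\subsection{Preference Model}

A \emph{clause} is a conjunction of predicates $x[A_i]\le v$ or $x[A_i]\not\le v$ on a variable $x$, and of similar predicates on a variable $y$. A \emph{statement} is a disjunction of satisfiable clauses. We identify it with the nonempty set of pairs $(x,y)\in\mathcal T^2$ that satisfy it. Over one finite flat attribute, every nonempty \emph{rectangle} $X\times Y$ is a clause and every nonempty binary relation is a statement.

A \emph{formula} $F$ is a finite set of statements. Their union is the preference relation $\succeq$. We write $x\succ y$ if $x\succeq y$ and $y\not\succeq x$. The \emph{best} t-tuples of a t-relation $r$ form the set
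\[
\beta_\succ(r)=\{x\in r\mid \text{no } y\in r \text{ has } y\succ x\}.
\]
Two t-tuples have the same \emph{type} if no predicate of $F$ distinguishes them. There are finitely many types, even when $\mathcal T$ is infinite.

\begin{example}\label{ex:formula}
Example~\ref{ex:drinks} has one attribute and six values. The values below \val{espresso} form $E=\{\val{espresso},\val{ristretto}\}$, and those below \val{coffee} form $C=E\cup\{\val{coffee}\}$. With $C'=C\setminus\{\val{ristretto}\}$, the formula consists of
\begin{align*}
P_1&=\{\val{tea}\}\times C, & P_2&=E\times\{\val{tea}\},\\
P_3&=(\{\val{tea}\}\times C')\cup\{(\val{juice},\val{soda})\}, & P_4&=\{(\val{soda},\val{juice})\}.
\end{align*}
\end{example}

\section{Operations on Preferences}\label{sec:operators}

For a sequence $\X$ of operators, applied from left to right, $F^\X$ denotes the rewritten formula and $\succeq_\X$ its preference relation. The empty sequence is $\varepsilon$.

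Both operators of~\cite{CMT25} end by discarding subsumed statements.\footnote{See \cite[Sections~3.1 and~3.2]{CMT25}. This step is part of the semantics: it is used in Example~12 and in the proof of Lemma~4 of that paper. As in that proof, subsumption means inclusion of one statement in another.} We write $\max\mathcal F$ for the set of inclusion-maximal nonempty members of a family $\mathcal F$ of relations.

\subsection{Transitive Closure}

Algorithm~1 of~\cite{CMT25} repeatedly adds, as a new statement, the \emph{product}
\[
PP'=\{(x,z)\mid (x,y)\in P \text{ and } (y,z)\in P' \text{ for some } y\in\mathcal T\}
\]
of two statements. Its result is therefore the following.

\begin{definition}[Operator $\T$]
$F^\T=\max\{P_1\cdots P_k\mid k\ge1,\ P_1,\dots,P_k\in F\}$.
\end{definition}

\begin{example}\label{ex:T}
In Example~\ref{ex:formula}, $F^\T$ consists of $P_1,\dots,P_4$, the product $P_5=P_2P_1=E\times C$, and the three loops $\{(v,v)\}$ for $v=\val{tea},\val{juice},\val{soda}$. Every other product is contained in one of these.
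\end{example}

\subsection{Specificity-based Refinement}

Let $P^{-1}$ be the converse of $P$. We say that $P$ \emph{overrides} $P'$ if $P^{-1}\subsetneq P'$; this is called ``more specific'' in~\cite{CMT25}. No statement overrides itself. A formula is \emph{stable} if none of its statements overrides another. Algorithm~2 of~\cite{CMT25} acts as follows.

\begin{definition}[Operator $\Sp$]
A \emph{pass} simultaneously replaces every statement $P'$ by $P'\setminus\bigcup\{P^{-1}\mid P \text{ overrides } P'\}$, ignoring empty results. The formula $F^\Sp$ is obtained by performing passes until the formula is stable, and then applying $\max$.
\end{definition}

\begin{example}\label{ex:counter}
In Example~\ref{ex:T}, $P_2$ overrides $P_1$ and $P_4$ overrides $P_3$. There is no other overriding. In particular $P_2$ does not override $P_3$, which lacks $(\val{tea},\val{ristretto})$. One pass turns $P_1$ into $\{(\val{tea},\val{coffee})\}$ and $P_3$ into $P_3'=\{\val{tea}\}\times C'$. No pair starts at the value \val{coffee}, so the formula is now stable. Thus $\val{tea}\succeq\val{espresso}$ holds under $\sq{TS}$ and under $\sq{TST}$.

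The second $\T$ rebuilds $P_1=P_3'P_5$, which subsumes $P_3'$. So $F^{\sq{TST}}$ consists of $P_1,P_2,P_4,P_5$ and the loops. The second $\Sp$ reduces $P_1$ again, and now the only pairs starting at \val{tea} are $(\val{tea},\val{tea})$ and $(\val{tea},\val{coffee})$. Hence $\val{tea}\succeq\val{espresso}$ fails under $\sq{TSTS}$ and under $\sq{TSTST}$. On $r=\{\val{tea},\val{espresso}\}$, the sequence $\sq{TST}$ returns both drinks and $\sq{TSTST}$ returns only \val{espresso}.
\end{example}

The argument for \cite[Lemma~4]{CMT25} follows only the preferences that the first $\Sp$ deletes. Here a preference survives the first $\Sp$, is absorbed by a larger statement, and is deleted by the second.

\section{Minimal-Transitive Sequences}\label{sec:sequences}

We first show that alternating the operators always converges. We then compare all sequences, limits included, and single out the minimal-transitive ones.

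\subsection{Basic properties}

\begin{definition}[\cite{CMT25}]
We write $\X\sqsubseteq\Y$ if ${\succeq_\X}\subseteq{\succeq_\Y}$ for every input formula, and call $\X,\Y$ \emph{equivalent} if also $\Y\sqsubseteq\X$. A sequence $\X$ is \emph{transitive} if $\succ_\X$ is transitive for every input formula. It is \emph{minimal-transitive} in a set of sequences if it is $\sqsubseteq$-minimal, up to equivalence, among the transitive members of that set.
\end{definition}

Call $\sq{ST}$ a \emph{round}, and put $\U_k=\T(\sq{ST})^k$. Thus $\sq{TST}=\U_1$ and $\sq{STST}=\Sp\U_1$. The relations $\succeq_{\U_k}$ decrease with $k$ \cite[Lemma~3]{CMT25}. This alone gives no stopping rule, because $\Sp$ depends on the statements and not just on their union. We therefore follow the family $\dn F$ of all nonempty relations contained in some statement of $F$.

\begin{lemma}\label{lem:descent}
For every formula $F$ and every $k\ge0$,
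\[
\dn F^{\U_k\Sp}\subseteq\dn F^{\U_{k+1}}\subseteq\dn F^{\U_k}.
\]
There is a least $k$, denoted $\rho(F)$, such that $F^{\U_{k+1}}=F^{\U_k}$. If $F$ has $N$ types, then $\rho(F)$ and $\rho(F^\Sp)$ are smaller than $2^{N^2}$.
\end{lemma}

\begin{definition}[Limit operator]
We set $F^{\U_\omega}=F^{\U_{\rho(F)}}$. A \emph{finite} sequence is a word over $\{\T,\Sp\}$. An \emph{extended} sequence is a word over $\{\T,\Sp,\U_\omega\}$.
\end{definition}

To compute $F^{\U_\omega}$, one applies $\T$ and then performs rounds until the set of statements does not change. The output is an ordinary formula and does not depend on the data. Below, any sum involving $\omega$ is read as $\omega$.

\subsection{The space of possible sequences}

\begin{lemma}\label{lem:normal}
Every extended sequence is equivalent to one of the \emph{normal forms} $\varepsilon$, $\Sp$, $\Z\U_k$, $\Z\U_k\Sp$, where $\Z\in\{\varepsilon,\Sp\}$ and $0\le k\le\omega$. For a finite sequence, $k$ is finite.
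\end{lemma}

No further reduction is possible, because the resolution of a conflict can be delayed for any prescribed number of rounds. The construction lines up statements so that each is subsumed until its predecessor has acted.

\begin{lemma}\label{lem:delay}
For every $m\ge1$ there is a stable formula $F_m$ over one flat attribute, with values $a,b$ and pairs of values $\pi,\pi'$, such that for all $0\le t\le\omega$:
\begin{enumerate}
\item[(i)] $b\succeq_{\U_t}a$; moreover $a\succeq_{\U_t}b$ iff $t<m$, and $a\succeq_{\U_t\Sp}b$ iff $t+1<m$;
\item[(ii)] $\pi$ belongs to $\succeq_{\U_t}$ but not to $\succeq_{\U_t\Sp}$;
\item[(iii)] $\pi'$ belongs to $\succeq_{\U_t\Sp}$ iff $t+1\ne m$;
\item[(iv)] if $m=2$, then $\succ_{\U_t\Sp}$ is not transitive.
\end{enumerate}
The same holds when all these sequences are prefixed by $\Sp$.
\end{lemma}

\begin{theorem}\label{thm:order}
On normal forms, $\sqsubseteq$ is exactly the reflexive and transitive closure of the following containments, where $\Z\in\{\varepsilon,\Sp\}$:
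\begin{gather*}
\Z\U_j\sqsubseteq\Z\U_k\quad(k<j\le\omega),\qquad
\Z\U_k\Sp\sqsubseteq\Z\U_{k+1}\quad(k\le\omega),\\
\Sp\sqsubseteq\varepsilon\sqsubseteq\T,\qquad \Sp\sqsubseteq\sq{ST}\sqsubseteq\T.
\end{gather*}
In particular, distinct normal forms are never equivalent.
\end{theorem}

The order is drawn in Figure~\ref{fig:order}. Two finite sequences are equivalent only if they coincide after consecutive repetitions of an operator are removed.

\begin{figure}[h]
\centering
\begin{tikzpicture}[x=1.75cm,y=0.95cm,>=stealth]
\node (e) at (-1,3) {$\varepsilon$};
\node (s) at (-1,1) {$\Sp$};
\node (a0) at (0,3) {$\T$};
\node (a1) at (1,3) {$\sq{TST}$};
\node (a2) at (2.2,3) {$\sq{TSTST}$};
\node (a3) at (3.3,3) {$\cdots$};
\node[draw] (a4) at (4.2,3) {$\U_\omega$};
\node (b1) at (1,2) {$\sq{TS}$};
\node (b2) at (2.2,2) {$\sq{TSTS}$};
\node (b4) at (4.2,2) {$\U_\omega\Sp$};
\node (c0) at (0,1) {$\sq{ST}$};
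\node (c1) at (1,1) {$\sq{STST}$};
\node (c2) at (2.2,1) {$\sq{STSTST}$};
\node (c3) at (3.3,1) {$\cdots$};
\node[draw] (c4) at (4.2,1) {$\Sp\U_\omega$};
\node (d1) at (1,0) {$\sq{STS}$};
\node (d2) at (2.2,0) {$\sq{STSTS}$};
\node (d4) at (4.2,0) {$\Sp\U_\omega\Sp$};
\foreach \p/\q in {s/e,e/a0,s/c0,c0/a0,a1/a0,a2/a1,a3/a2,a4/a3,b1/a1,b2/a2,b4/a4,c1/c0,c2/c1,c3/c2,c4/c3,d1/c1,d2/c2,d4/c4}
  \draw[->] (\p)--(\q);
\end{tikzpicture}
\caption{The containment order. Arrows point to the larger sequence. The minimal-transitive extended sequences are boxed.}\label{fig:order}
\end{figure}

\subsection{Minimality and transitivity}

\begin{lemma}\label{lem:trans}
The transitive normal forms are exactly $\U_k$ and $\Sp\U_k$, for $0\le k\le\omega$.
\end{lemma}

Together with Theorem~\ref{thm:order}, this gives our main result.

\begin{theorem}\label{thm:main}
Among finite sequences, none is minimal-transitive. Among extended sequences, the minimal-transitive ones are, up to equivalence, exactly $\U_\omega$ and $\Sp\U_\omega$. These two are incomparable, and they are strictly contained in $\sq{TST}$ and $\sq{STST}$, respectively. Every transitive extended sequence contains one of them.
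\end{theorem}

The impossibility result \cite[Theorem~3]{CMT25} was derived from the reduction to eight sequences, but it remains true and extends to limits. Indeed $\Z\U_k\Sp$ is strictly contained in $\Z\U_k$, so no transitive sequence is minimal among all sequences.

Example~\ref{ex:counter} and Lemma~\ref{lem:delay} use statements with several clauses. For $\sq{STST}$, an improvement is possible even without them.

\begin{proposition}\label{prop:single}
There is a formula of six single-clause statements for which ${\succeq_{\sq{STSTST}}}\subsetneq{\succeq_{\sq{STST}}}$.
\end{proposition}

\section{Computing the Best Results}\label{sec:computing}

\subsection{Worst-case difference between a sequence and its limit}

Following~\cite{CMT25}, let $\DiffBest(\X,\Y,n)$ be the maximum of $|\beta_{\succ_\X}(r)\setminus\beta_{\succ_\Y}(r)|$ over all formulas and all t-relations with $n$ t-tuples.

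\begin{theorem}\label{thm:best}
Let $\Z\in\{\varepsilon,\Sp\}$, $k<\omega$ and $n\ge1$. Then
\[
\DiffBest(\Z\U_\omega,\Z\U_k,n)=0,\qquad \DiffBest(\Z\U_k,\Z\U_\omega,n)=n-1.
\]
\end{theorem}

So passing to the limit never adds a result, and may remove all results but one.

\subsection{The number of rounds}

The exponent in Lemma~\ref{lem:descent} is asymptotically exact, and even short formulas may need exponentially many rounds. Say that $F$ \emph{needs $m$ rounds} if ${\succeq_{\Z\U_{m-1}}}\ne{\succeq_{\Z\U_\omega}}$ for both $\Z=\varepsilon$ and $\Z=\Sp$.

\begin{theorem}\label{thm:rounds}
No formula with $N$ types needs $2^{N^2}$ rounds. Over one flat attribute:
\begin{enumerate}
\item[(i)] for all large enough $N$, some formula on $N$ values needs $2^{(N-10)^2}$ rounds;
\item[(ii)] for all $n\ge1$, some formula with $2n+6$ values, $2n+4$ statements and $O(n^2)$ clauses needs $2^n$ rounds.
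\end{enumerate}
\end{theorem}

The formula in (i) has exponentially many statements, about two per round.

\subsection{The complexity of deciding a preference}

Despite Theorem~\ref{thm:rounds}, the limits lie in the same complexity class as $\sq{TST}$ and $\sq{STST}$. For a fixed sequence $\X$, the \emph{preference problem} takes explicitly given finite taxonomies, a formula, and t-tuples $x,y$, and asks whether $x\succeq_\X y$.

\begin{theorem}\label{thm:complexity}
Fix the number $d\ge1$ of attributes. The preference problem is solvable in polynomial time for $\varepsilon$, $\Sp$, $\T$ and $\sq{ST}$. It is EXPTIME-complete for every other normal form, including $\sq{TST}$, $\sq{STST}$, $\U_\omega$ and $\Sp\U_\omega$. Hardness holds for one flat attribute.
\end{theorem}

\section{Related Works and Discussion}\label{sec:related}

The closest work is~\cite{CMT21}, with its extended version~\cite{CMT25}. The model, the operators and the notion of minimal-transitive sequence are theirs. So are the valid containments between finite sequences in Theorem~\ref{thm:order}, the observation that starting with $\T$ and starting with $\Sp$ give incomparable results, and the remark that a given formula has finitely many rewritings. Theorems~\ref{thm:order} and~\ref{thm:main} replace Theorems~2 and~5 of~\cite{CMT25}. We know of no earlier correction or strengthening of them, and our proofs do not rely on any result of those papers.

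Preference formulas and their transitive closure go back to Chomicki~\cite{Ch03}. Mindolin and Chomicki~\cite{MC11} remove prescribed preferences from a strict partial order while keeping it transitive. In their setting the unwanted pairs are an input. Here they are determined by the current statements and change from round to round. Goldsmith et al.~\cite{GLTW08} prove that dominance in general CP-nets is PSPACE-complete. There the space of outcomes is exponential, whereas in Theorem~\ref{thm:complexity} it is polynomial and the difficulty comes from the number of derived statements.

Two of our proofs borrow known devices. The counter in Theorem~\ref{thm:rounds}(ii) stores each bit in two cells and lets a wrong instruction lose a cell, as in the token machines of Fleischer and Kufleitner~\cite{FK17}. Theorem~\ref{thm:complexity} uses the standard description of alternating computations by Horn rules, and the theorem that alternating polynomial space equals EXPTIME~\cite{CKS81}.

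\section{Conclusions}\label{sec:conclusions}

Each further round of $\Sp$ and $\T$ can resolve conflicts that all earlier rounds left in place. The optimal transitive sequences are therefore the two limits $\U_\omega$ and $\Sp\U_\omega$. Our lower bounds concern the worst case, and we have not measured how many rounds are needed by the preferences of real users. We also leave open whether a bounded number of rounds suffices when every input statement is a single clause.

\appendix
\section{Proofs}

\subsection{Convergence and normal forms}

\begin{proof}[Proof of Lemma~\ref{lem:descent}]
Products are monotone in their factors, so $\dn F\subseteq\dn G$ implies $\dn F^\T\subseteq\dn G^\T$. In particular, $F^\T$ depends only on $\dn F$. The definitions also give $F^{\T\T}=F^\T$ and $\dn F^\Sp\subseteq\dn F\subseteq\dn F^\T$. For $G=F^{\U_k}$ we obtain
\[
\dn G^\Sp\subseteq\dn G^{\Sp\T}\subseteq\dn G^\T=\dn G .
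\]

Call a relation \emph{saturated} if it is a union of sets $X\times Y$ with $X,Y$ types of $F$. There are $2^{N^2}-1$ nonempty saturated relations. Saturation is preserved by product, converse and difference, so all statements derived from $F$ are saturated. The formula $F^{\U_k}$ is the set of maximal saturated members of $\dn F^{\U_k}$. Hence each round that changes the formula removes a saturated relation from this family for good. This can happen fewer than $2^{N^2}$ times. The same argument applies starting from $F^\Sp$.
\end{proof}

We shall often use two consequences of the fact that $F^\T$ depends only on $\dn F$. First, the final $\max$ in $\Sp$ can be omitted when $\T$ comes next. Second, if $F$ is stable, then $F^{\Sp\U_k}=F^{\U_k}$ for all $k\le\omega$.

\begin{proof}[Proof of Lemma~\ref{lem:normal}]
As maps on formulas, $\Sp\Sp=\Sp$, because the output of $\Sp$ is stable. Moreover $\U_j\U_k=\U_{j+k}$ and $\U_j\Sp\U_k=\U_{j+k+1}$. For finite indices this follows from the definition and $\T\T=\T$. For an index $\omega$, replace it on each given formula by a large enough integer. Since $\T=\U_0$, these identities reduce any word to a normal form.
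\end{proof}

\subsection{Framed formulas}

Our main constructions need control over all products of their statements. We obtain it by adding a few statements that subsume the unwanted products.

Let $D$ and $Q$ be disjoint, finite, nonempty sets, and let $w,a,b,s,p,u,z$ be new values. The \emph{data values} are those of $D\cup\{w,a,b\}$, and the \emph{control values} are those of $Q\cup\{s,p,u,z\}$. Together they form one flat attribute. Put
\begin{gather*}
\Omega=(D\cup\{w\})^2\cup\{a,b\}^2,\qquad \Omega^-=\Omega\setminus\{(a,b)\},\\
A=Q\cup\{u\},\qquad B=Q\cup\{p,z\}.
\end{gather*}
Both $\Omega$ and $\Omega^-$ are transitive. We use five kinds of statement.
\begin{itemize}
\item The six \emph{guards} are the rectangles $X\times Y$ with $X\in\{\{s\},\{p\},A\}$ and $Y\in\{\{s\},B\}$. One of them is $R=\{(p,s)\}$. The \emph{trimmed guards} are the same six, with $(s,p)$ deleted from $\{s\}\times B$.
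\item A \emph{base} is a relation $\Omega'$ with $\Omega^-\setminus D^2\subseteq\Omega'\subseteq\Omega$.
\item A \emph{load} is a nonempty subset of $D^2\cup\{a,b\}^2$.
\item A \emph{token} is a relation $[M,C]=M\cup(\{s\}\times C)$, where $M$ is a load and $\emptyset\ne C\subseteq Q\cup\{p\}$.
\item A \emph{move} is the union of a load and a nonempty subset of $Q\times(Q\cup\{p\})$.
\end{itemize}
A \emph{framed formula} consists of the guards (trimmed or not), one base, and any number of loads, tokens and moves. Each statement splits into a data part and a control part, and products act on the two parts separately.

\begin{lemma}\label{lem:over}
Consider a framed formula in which no move overrides a move. The only statements that can override are $R$ and the loads. The statement $R$ overrides exactly the statements containing $(s,p)$.
\end{lemma}

\begin{proof}
No pair starts at $z$ or ends at $u$, so a guard involving $z$ or $u$ overrides nothing. The only other guard besides $R$ is $\{(s,s)\}$, and no other statement contains $(s,s)$. Likewise, only the base contains $(w,w)$, so it overrides nothing. The converse of a token has a data pair and a pair ending at $s$, and no statement has both. The converse of a move has a data pair and a pair starting in $Q\cup\{p\}$, and only a move can have both. Finally, every statement containing $(s,p)$ contains some other pair.
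\end{proof}

\begin{lemma}\label{lem:closure}
Let $F$ be framed. Suppose that $(a,b)$ either belongs to the base or belongs to no statement. Put $\Omega^*=\Omega$ in the first case and $\Omega^*=\Omega^-$ in the second. Then $F^\T$ consists of:
\begin{itemize}
\item the six guards and the base $\Omega^*$;
\item the maximal moves among the products of moves of $F$;
\item the maximal tokens among the products of one token of $F$ followed by zero or more moves of $F$.
\end{itemize}
\end{lemma}

\begin{proof}
Every data part lies in $\Omega^*$, which is transitive. So a product with empty control part lies in $\Omega^*$. Every control part lies in a guard, and a product of guards is a guard or is empty. So a product with empty data part lies in a guard.

A product with both parts nonempty has only tokens and moves as factors. None of these has a pair ending at $s$, so a token can only be the first factor. Such a product is therefore a move or a token of the stated form.

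Conversely, $\Omega^*$ is the square of the base, as one sees by passing through $w$. Also $\{s\}\times B$ is the product of its trimmed version with $A\times B$. Finally, the guards are pairwise incomparable, and so are listed statements of different kinds.
\end{proof}

\subsection{Delaying a conflict}

Let $L_1,\dots,L_m\subseteq D^2$ all contain the same loop $(o,o)$, and put $H_j=L_{j-1}^{-1}\cup L_j$ for $2\le j\le m$. We call $L_1,\dots,L_m$ a \emph{chain} if, for all indices in range:
\begin{enumerate}
\item[(C1)] $L_i\subseteq L_j$ only if $i=j$, and $L_i^{-1}\not\subseteq L_j$;
\item[(C2)] $L_i\subseteq H_j$ only if $i=j$, and $L_i^{-1}\subseteq H_j$ only if $i=j-1$.
\end{enumerate}
Given a chain, add the pair $(b,a)$ to $L_m$, and hence to $H_m$ if $m\ge2$. This preserves (C1) and (C2). Let $Q=\{l,h\}$, and let $I$ be the identity on $D\cup\{a,b\}$. The \emph{formula of the chain} consists of the trimmed guards, the base $\Omega$, all tokens $[L_j,\{l\}]$ and $[H_j,\{h\}]$, and the single move
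\[
V=I\cup\{(h,h),(h,p),(l,p)\}.
\]
It contains neither $(s,p)$ nor a load, so it is stable by Lemma~\ref{lem:over}.

\begin{lemma}\label{lem:chain}
Let $F$ be the formula of a chain of length $m$, and let $0\le t<\omega$.
\begin{enumerate}
\item[(a)] $F^{\U_t}$ consists of the guards, the move $V$, the base $\Omega$ if $t<m$ or $\Omega^-$ if $t\ge m$, and the following tokens:
\begin{itemize}
\item $[L_j,\{l\}]$ for all $j$, and $[L_j,\{p\}]$ for $j\le t+1$;
\item $[H_j,\{h,p\}]$ for $j\ge t+2$;
\item possibly some \emph{spent} tokens $[M,\{h,p\}]$, with $(o,o),(a,b)\notin M$.
\end{itemize}
\item[(b)] The passes of $\Sp$ on $F^{\U_t}$ delete exactly the following:
\begin{itemize}
\item $(s,p)$ from every statement;
\item $L_{t+1}^{-1}$ from the token of $H_{t+2}$, if $t+2\le m$;
\item $L_j^{-1}$ from the base, for $j\le\min(t+1,m-1)$;
\item $L_m^{-1}$ from the base, if $t+1=m$.
\end{itemize}
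\end{enumerate}
\end{lemma}

\begin{proof}
All powers of $V$ are contained in $V$. For any load $M$,
\[
[M,\{l\}]V=[M,\{p\}],\qquad [M,\{h\}]V=[M,\{h,p\}]V=[M,\{h,p\}],
\]
and $[M,\{p\}]V$ is not a token. By (C1) and (C2), the tokens $[L_j,\{l\}]$ and $[H_j,\{h,p\}]$ are maximal among those so obtained. The token $[L_j,\{p\}]$ is subsumed only by $[H_j,\{h,p\}]$, which exists for $j\ge2$. Lemma~\ref{lem:closure} now gives (a) for $t=0$.

Assume (a) for $t$. We prove (b), applying Lemma~\ref{lem:over} at each pass. In the first pass only $R$ overrides, and it deletes $(s,p)$. This turns the tokens $[L_j,\{p\}]$, $j\le t+1$, into loads $L_j$.

In the second pass only these loads can override. By (C1), they override neither each other nor any $[L_i,\{l\}]$. They do not override $V$, since (C1) forces each $L_j$ to contain a pair that is not a loop. They do not override spent tokens, which lack $(o,o)$, or guards, which have no data part. By (C2), the only token $[H_j,\{h\}]$ overridden is that of $H_{t+2}$, and it is overridden only by $L_{t+1}$. Its remaining data part is nonempty by (C1), and lacks $(o,o)$. Finally, each of the loads overrides the base, except that $L_m$ does not override $\Omega^-$.

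The loads have not changed, and no statement strictly contains the converse of one of them any longer. So the formula is stable, and (b) holds.

The resulting formula is framed. The pair $(a,b)$ belongs to its base if $t+1<m$, and to no statement otherwise. We apply Lemma~\ref{lem:closure} as for $t=0$. The token of $H_{t+2}$, if any, is now spent, and a spent token subsumes no token containing $(o,o)$. Hence $[L_j,\{p\}]$ is maximal exactly for $j\le t+2$. This is (a) for $t+1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:delay}]
Let $D=\{o,e,1,\dots,m\}$, and put
\[
L_1=\{(o,o),(o,1),(1,e)\},\qquad L_j=\{(o,o),(o,j)\}\quad(2\le j\le m).
\]
Apart from the loop, $L_j$ has just one pair starting at $o$, namely $(o,j)$, and none ending at $o$. Thus (C1) and (C2) hold. Let $F_m$ be the formula of this chain. It is stable, so a prefix $\Sp$ has no effect. It suffices to treat finite $t$, since $F_m^{\U_\omega}=F_m^{\U_t}$ for all large $t$.

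Lemma~\ref{lem:chain} gives (i) directly, and (ii) with $\pi=(s,p)$. For (iii), take $\pi'=(m,o)$. This pair occurs only in the base, and belongs to $L_j^{-1}$ only for $j=m$. So it is deleted exactly when $t+1=m$.

For (iv), the pairs $(o,1)$ and $(1,e)$ always remain in $[L_1,\{l\}]$. Their reverses occur only in the base and, when $t=0$, in the token of $H_2$. The load $L_1$ deletes them from both. The pair $(e,o)$ is never deleted from the base. So under $\U_t\Sp$ we have $o\succ1$ and $1\succ e$, but not $o\succ e$.
\end{proof}

\subsection{Containment and minimality}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
The listed containments follow from Lemma~\ref{lem:descent} and the first paragraph of its proof. We show that there are no others. The \emph{first family} consists of all $\U_k$ and $\U_k\Sp$. The \emph{second family} consists of the same sequences prefixed by $\Sp$.

\emph{Within a family.} We use Lemma~\ref{lem:delay} and omit the prefix.
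\begin{itemize}
\item If $j<k$, then $\U_j\not\sqsubseteq\U_k$, by (i) with $m=j+1$.
\item If $j+1<k$, then $\U_j\Sp\not\sqsubseteq\U_k$, by (i) with $m=j+2$.
\item For all $j,k$ we have $\U_j\not\sqsubseteq\U_k\Sp$, by (ii).
\item If $j<k$, then $\U_j\Sp\not\sqsubseteq\U_k\Sp$, by (i) with $m=j+2$. Also $\U_k\Sp\not\sqsubseteq\U_j\Sp$, by (iii) with $m=j+1$.
\end{itemize}

\emph{Neither $\varepsilon$ nor a member of the first family is contained in $\sq{ST}$.} Take
\[
F=\bigl\{\{1\}\times\{2,z\},\ \{(2,1)\},\ \{2,u\}\times\{2\}\bigr\}.
\]
The operator $\Sp$ reduces the first statement to $\{(1,z)\}$, so $1\not\succeq_{\sq{ST}}2$. On the other hand, $F^\T$ consists of the four rectangles with left side $\{1\}$ or $\{2,u\}$ and right side $\{1\}$ or $\{2,z\}$. It is stable, so $(1,2)$ is present in $F$ and throughout the first family. This also excludes containment in $\Sp$ and in any member of the second family, since all of these are contained in $\sq{ST}$.

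\emph{Neither $\varepsilon$, nor $\Sp$, nor a member of the second family is contained in $\sq{TST}$.} Take
\[
F=\bigl\{\{1\}\times\{2,3,z\},\ \{(3,1)\},\ \{2,3\}\times\{3,z\}\bigr\}.
\]
Here $F^\T$ consists of the four rectangles with left side $\{1\}$ or $\{2,3\}$ and right side $\{1\}$ or $\{2,3,z\}$. Then $\Sp$ deletes $(1,2)$ and $(1,3)$, so $1\not\succeq_{\sq{TST}}2$. An initial $\Sp$ instead deletes only $(1,3)$. Then $F^{\sq{ST}}$ consists of the six rectangles with left side $\{1\}$ or $\{2,3\}$ and right side $\{1\}$, $\{2,z\}$ or $\{3,z\}$. It is stable, so $(1,2)$ is present in $F$, in $F^\Sp$ and throughout the second family. This excludes containment in any member of the first family other than $\T$, since all of these are contained in $\sq{TST}$.

\emph{Remaining cases.} With the two statements $\{(1,2)\}$ and $\{(2,3)\}$, every member of either family yields $(1,3)$. So none is contained in $\varepsilon$ or $\Sp$. Finally, $F_1^\Sp$ contains $(a,b)$ and $F_1^{\Sp\U_1}$ does not. So $\Sp$ is contained in no member of the second family other than $\sq{ST}$.
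\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:trans}]
The output of $\Z\U_k$ is an output of $\T$. Its preference relation is therefore transitive, and so is the strict part. The statements $\{(1,2)\}$ and $\{(2,3)\}$ show that $\varepsilon$ and $\Sp$ are not transitive. Lemma~\ref{lem:delay}(iv) excludes every $\Z\U_k\Sp$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:normal} and~\ref{lem:trans}, each transitive sequence is equivalent to some $\Z\U_k$, with $k$ finite if the sequence is finite. For finite $k$, Theorem~\ref{thm:order} shows that $\Z\U_k$ strictly contains the transitive sequences $\Z\U_{k+1}$ and $\Z\U_\omega$. It also shows that the only normal form strictly below $\Z\U_\omega$ is $\Z\U_\omega\Sp$, which is not transitive. All claims follow.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:single}]
On the flat values $a,b,c,1,2,3$, take the rectangles
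\[
\{a,1\}\times\{b,2\},\quad \{b\}\times\{b,c,2\},\quad \{b,c\}\times\{a\},\quad \{(b,1)\},\quad \{(2,3)\},\quad \{(3,1)\}.
\]
The first $\Sp$ only deletes $(1,b)$, which leaves $P=\{(a,b),(a,2),(1,2)\}$. From now on no pair leads from $\{1,2,3\}$ to $\{a,b,c\}$. The formula $F^{\sq{ST}}$ consists of:
\begin{itemize}
\item $P$, $W=\{a\}\times\{b,c,2\}$, $\{(a,a)\}$, $\{a,1\}\times\{1\}$ and $\{a,1\}\times\{3\}$;
\item $\{b,c\}\times Y$ for $Y=\{a\},\{b,c,2\},\{1\},\{3\}$;
\item the six singletons contained in $\{2,3\}\times\{1,2,3\}$.
\end{itemize}
The second $\Sp$ reduces $W$ to $\{(a,2)\}$, $P$ to $\{a\}\times\{b,2\}$, and $\{a,1\}\times\{3\}$ to $\{(a,3)\}$, and cuts nothing else. So $a\succeq_{\sq{STST}}b$.

All statements are now rectangles, and $1$ leads only to itself. The next $\T$ rebuilds $W=(\{a\}\times\{b,2\})(\{b,c\}\times\{b,c,2\})$, which subsumes every product containing $(a,b)$ or $(a,c)$. The statement $\{b,c\}\times\{a\}$ is still maximal, so the third $\Sp$ deletes both pairs. Hence $a\not\succeq_{\sq{STSTST}}b$.
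\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:best}]
We first repeat the argument of \cite[Proposition~1]{CMT25}. The operator $\Sp$ deletes a pair only if its reverse is present. By Lemma~\ref{lem:descent}, a round applied after $\T$ adds no pair. So every strict preference under $\Z\U_k$ remains strict under $\Z\U_\omega$, and the first value is $0$.

The second value is at most $n-1$, since a strict partial order has a best element in every nonempty finite set. To attain it, take $F_{k+1}$ and add an attribute with $n$ values that the formula does not mention. Let $r$ consist of one t-tuple with value $b$ and $n-1$ t-tuples with value $a$. By Lemma~\ref{lem:delay}(i), all of them are best under $\Z\U_k$, and only the first is best under $\Z\U_\omega$.
\end{proof}

\subsection{The number of rounds}

The upper bound in Theorem~\ref{thm:rounds} is given by Lemma~\ref{lem:descent}.

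\begin{proof}[Proof of Theorem~\ref{thm:rounds}(i)]
Let $n=N-10$ and $D=X\cup\{o\}$, with $|X|=n$. The formula of a chain over $D$ uses $N$ values. By Lemma~\ref{lem:chain}, it suffices to find a chain of length $m=2^{n^2}$.

List all subsets of $X^2$ as $\Gamma_1,\dots,\Gamma_m$ in Gray code order, so that consecutive sets differ in one pair. Number the pairs of $X^2$ from $1$ to $n^2$. The \emph{tag} of an index $j$ consists of the parity of $j$, the size of $\Gamma_j$, and the sum of the numbers of the pairs in $\Gamma_j$. Tags have the following property:
\begin{enumerate}
\item[$(*)$] if $i$ and $j$ have the same tag, $|j-j'|=1$ and $\Gamma_i\subseteq\Gamma_j\cup\Gamma_{j'}$, then $i=j$.
\end{enumerate}
Indeed, either $\Gamma_i$ and $\Gamma_j$ both equal the union, or each omits one pair of it. In the second case the sums show that they omit the same pair.

There are at most $2(n^2+1)(n^4+1)$ tags. For large $n$ we can thus encode distinct tags by distinct subsets of $X$ of size $\lfloor n/2\rfloor$. Let $\tau_j$ encode the tag of $j$. Let $W_j=\Gamma_j$ for even $j$ and $W_j=\Gamma_j^{-1}$ for odd $j$, and put
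\[
L_j=W_j\cup\bigl(\{o\}\times(\tau_j\cup\{o\})\bigr).
\]

If $L_i\subseteq L_j$, then $\tau_i=\tau_j$. So $\Gamma_i\subseteq\Gamma_j$ with equal sizes, and $i=j$. Moreover $L_i^{-1}$ meets $X\times\{o\}$ and $L_j$ does not. This proves (C1).

For (C2), note that $H_j=L_j\cup L_{j-1}^{-1}$ and $H_j^{-1}=L_{j-1}\cup L_j^{-1}$. So it suffices to show that $L_i\subseteq L_j\cup L_{j'}^{-1}$ with $|j-j'|=1$ implies $i=j$. The pairs in $\{o\}\times X$ show that $i$ and $j$ have the same tag. The pairs in $X^2$ give $W_i\subseteq W_j\cup W_{j'}^{-1}$. Since $i,j$ have one parity and $j'$ has the other, this means $\Gamma_i\subseteq\Gamma_j\cup\Gamma_{j'}$. Now apply $(*)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rounds}(ii)]
This construction is not framed. The values are $s,a,b,c,d,z$ and the \emph{cells} $(i,0),(i,1)$ for the \emph{positions} $1\le i\le n$. For $0\le j<2^n$, let $J_j$ be the set of $n$ cells that spells $j$ in binary, with position $1$ least significant. A set of cells is \emph{deficient} if it has no cell at some position.

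Let $\delta$ be the identity on cells, and let $\delta_i$ be its restriction to the positions other than $i$. Let $\iota_i$ be the partial map that sends $(i',1)$ to $(i',0)$ for $i'<i$, sends $(i,0)$ to $(i,1)$, and fixes the cells at positions above $i$. It maps $J_j$ onto $J_{j+1}$ if $i$ is the position of the lowest zero of $j$, and onto a deficient set otherwise. All these maps send deficient sets to deficient sets.

Put $Y_0=\{b,z\}$, $Y_1=\{b,d,z\}$, $Y_2=\{b,c,z\}$ and $Y_3=\{b,c,d,z\}$. A \emph{counter} is a relation
\[
\langle J,Y\rangle=(\{s\}\times J)\cup(\{a\}\times Y),
\]
where $z\in Y\subseteq Y_3$ and $J$ is some $J_j$ or is deficient (possibly empty). The formula $F$ consists of $R_1=\{(d,a)\}$, $R_2=\{b,c\}\times\{a\}$, the counter $\langle J_0,Y_0\rangle$, and the $2n+1$ \emph{steps}
\[
\iota_i\cup(\{b\}\times Y_1),\qquad \delta\cup(\{b\}\times Y_2),\qquad \delta_i\cup(\{b\}\times Y_3).
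\]

Consider the class consisting of the products of steps, the counters, the relations $\{s\}\times J$ for sets of cells $J$, and the rectangles $X\times Y$ such that $X$ is one of $\{a\},\{b\},\{d\},\{b,c\}$ and either $Y=\{a\}$ or $z\in Y\subseteq Y_3$. It contains $F$ and is closed under nonempty products. No pair starts at $z$ or ends at $s$, so only rectangles $X\times\{a\}$ can override. Among these, $R_1$ and $R_2$ are maximal in the class, $\{(b,a)\}$ is subsumed by $R_2$, and $\{(a,a)\}$ is strictly contained in no member.

It follows that $F$ is stable. It also follows inductively that all later statements lie in the class, that only $R_1$ and $R_2$ ever override, and that they override only counters. In particular $R_1$, $R_2$ and the steps always remain in the family $\dn$ of the current formula.

Let $G_0=F$ and $G_{t+1}=G_t^{\sq{TS}}$, so that $G_t^\T=F^{\U_t}$. We claim, for $t\le2^n$, that every counter of $G_t$ either has $Y=\{z\}$ or is $\langle J_j,Y_0\rangle$ with $j\ge t$, and that $\langle J_t,Y_0\rangle$ is present if $t<2^n$. This holds for $t=0$. Assume it for some $t<2^n$, and consider the products that are counters with $Y\ne\{z\}$. All of them have $b\in Y$.
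\begin{itemize}
\item Suppose that $J$ has no cell at position $i$. Multiplying by the step of $\delta_i$ gives $\langle J,Y_3\rangle$. So a maximal counter of this kind has $Y=Y_3$, and $\Sp$ reduces $Y$ to $\{z\}$.
\item A counter with $J=J_j$ arises only from a counter of $G_t$ followed by steps of the first two kinds. Hence $\langle J_j,Y_1\rangle$ is a product iff $j>t$, $\langle J_j,Y_2\rangle$ is a product iff $j\ge t$, and $\langle J_j,Y_3\rangle$ never is. These products are maximal, whereas $\langle J_j,Y_0\rangle$ is subsumed. Then $\Sp$ reduces $Y_2$ to $\{z\}$ and $Y_1$ to $Y_0$.
\end{itemize}
This proves the claim for $t+1$. Thus $a\succeq_{\U_t}b$ for $t<2^n$. In $G_{2^n}$ the value $a$ leads only to $a$ and $z$, so $a\not\succeq_{\U_\omega}b$. Since $F$ is stable, the same holds with a prefix $\Sp$.
\end{proof}

\subsection{Complexity}

\begin{proof}[Proof of Theorem~\ref{thm:complexity}]
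\emph{Upper bounds.} Since $d$ is fixed, $N=|\mathcal T|$ is polynomial in the input size, and statements can be stored as explicit relations. Each pass on an unstable formula deletes a pair from some statement. So $\Sp$ takes time polynomial in $N$ and the number of statements. The union of $F^\T$ is the transitive closure of the union of $F$. This settles $\varepsilon$, $\Sp$, $\T$ and $\sq{ST}$. In general, a formula has fewer than $2^{N^2}$ distinct statements, so either operator takes time $2^{O(N^2)}$. By Lemma~\ref{lem:descent}, $2^{N^2}$ rounds suffice.

\emph{Rules.} By~\cite{CKS81}, some EXPTIME-hard language is accepted by an alternating Turing machine in polynomial space. On a given input, write its configurations as words $c=c[1]\cdots c[m]$ of one polynomial length $m$ over a fixed alphabet. Let $c_0$ be the initial configuration. We may assume that each configuration is accepting, rejecting, or has two (possibly equal) successors and is universal or existential. The \emph{winning} configurations form the least set that contains the accepting ones, the universal ones with both successors winning, and the existential ones with a winning successor. The input is accepted iff $c_0$ is winning.

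For each \emph{slot} $\sigma\in\{1,2\}\times\mathbb Z_3$, position $i$ and symbol $\gamma$, take values $x_{\sigma,i,\gamma}$ and $y_{\sigma,i,\gamma}$. Put
\[
E(c,\sigma)=\{(x_{\sigma,i,c[i]},\,y_{\sigma,i,c[i]})\mid 1\le i\le m\}.
\]
The \emph{rules} are the following relations:
\begin{itemize}
\item $E(c,\sigma)$, for every accepting $c$ and every slot $\sigma$;
\item $E(c,(e,r))\cup E(c_1,(1,r+1))^{-1}\cup E(c_2,(2,r+1))^{-1}$, for every slot $(e,r)$, where either $c$ is universal with successors $c_1,c_2$, or $c$ is existential and $c_1=c_2$ is one of its successors;
\item the \emph{goal} $\{(b,a)\}\cup E(c_0,(1,0))^{-1}$.
\end{itemize}
The first term of a rule is its \emph{head}, and the others are its \emph{premises}. If one rule is contained in another, they have the same head and therefore the same size. So the rules are pairwise incomparable.

\emph{Generating the rules.} Let $V_0$ consist of $b$ and all the $x$'s and $y$'s. Let $v\mapsto v'$ exchange each $x$ with the corresponding $y$ and send $b$ to $a$. Each rule has the form $\{(v,v')\mid v\in W\}$ for a set $W\subseteq V_0$, its \emph{support}.

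We build in polynomial time an acyclic directed multigraph with distinguished nodes $q_0,q_1$, whose edges are labelled by proper subsets of $V_0$. The supports will be exactly the sets obtained by deleting from $V_0$ all labels along a path from $q_0$ to $q_1$. The first edge chooses the kind of rule and the slot. Its label is $\emptyset$ for the goal and $\{b\}$ otherwise. The $i$-th following edge chooses the $i$-th symbols of the at most three configurations involved. Its label consists of the values at position $i$ that this choice leaves out of the support. Nodes record the position, the initial choice, and the state of a fixed finite automaton. This automaton checks that the chosen words are configurations related as the rule requires, which is possible because a machine step is local. For the goal, the symbols of $c_0$ are prescribed. A last edge with empty label leads to $q_1$ when the check succeeds.

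Let $Q$ consist of the nodes of this graph and one further element $q_*$. Take a new copy $\bar v$ of each $v\in V_0\setminus\{b\}$, and put $\bar b=b$. Let $D$ consist of the $x$'s, the $y$'s and their copies, and fix $g\in D$. The framed formula $F$ has the trimmed guards, the base $\Omega$, and:
\begin{itemize}
\item the tokens $[\{(v,\bar v)\mid v\in V_0\},\{q_0\}]$ and $K_*=[\{(a,b),(g,g)\},\{q_*\}]$;
\item for each edge from $q$ to $\tilde q$ with label $\Lambda$, the move $\{(\bar v,\bar v)\mid v\in V_0\setminus\Lambda\}\cup\{(q,\tilde q)\}$;
\item the move $\{(\bar v,v')\mid v\in V_0\}\cup\{(q_1,p)\}$.
\end{itemize}
It has polynomial size. Since the graph is acyclic, no move of $F$ or of $F^\T$ overrides a move. By Lemma~\ref{lem:over}, $F$ is stable, so we may ignore a prefix $\Sp$. By Lemma~\ref{lem:closure}, the tokens of $F^\T$ are $K_*$, the tokens $[M,\{p\}]$ for all rules $M$, and some tokens without $(s,p)$ whose data parts lie in $\{(v,\bar v)\mid v\in V_0\}$.

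\emph{The action of $\Sp$ on $F^\T$.} The first pass deletes $(s,p)$ and leaves every rule as a load. From then on only loads can override, by Lemma~\ref{lem:over}. We show by induction on the passes that each load is a rule with some premises deleted, and that no move and no token other than $K_*$ changes.

A load of this form other than $\{(b,a)\}$ contains a pair joining an $x$ and a $y$. No move or remaining token contains such a pair, so it overrides none of them. The load $\{(b,a)\}$ can override only $K_*$ and the base. These remain a token and a base whatever the loads delete.

Now suppose that a load $M$ overrides a load $M'$. No load contains $(a,b)$, so $M$ does not come from the goal, and the converse of its head is a premise of $M'$. If $M$ still had a premise, the converse of that premise would be the head of $M'$. The $\mathbb Z_3$-components $r,r'$ of the slots of the two heads would then satisfy $r=r'+1$ and $r'=r+1$, which is impossible. So $M$ is a bare head, and it deletes just the matching premise of $M'$. This completes the induction.

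Conversely, a bare head is never changed, and it overrides every load that has the matching premise. So the passes stop only when all such premises are gone. By induction on the passes, a bare head $E(c,\sigma)$ appears only if $c$ is winning. By induction on the definition of winning, it appears for every winning $c$ and every $\sigma$. Hence the load $\{(b,a)\}$ appears iff $c_0$ is winning.

\emph{Conclusion.} Suppose that $c_0$ is winning. Then $(a,b)$ is deleted from both $K_*$ and the base, so $a$ leads only to itself in $F^{\sq{TS}}$. Thus $a\not\succeq_{\sq{TST}}b$. By Theorem~\ref{thm:order}, the same holds under every $\U_k$ with $k\ge1$ and every $\U_k\Sp$.

Suppose that $c_0$ is not winning. Then $K_*$ is unchanged, and every statement of $F$ other than $\Omega$ lies in $\dn F^{\sq{TS}}$. The square of the remaining base contains $\Omega^-$, and $\Omega^-K_*\Omega^-=\Omega$. So $\dn F\subseteq\dn F^{\sq{TST}}$. Applying $\T$ and using Lemma~\ref{lem:descent}, we get $F^{\sq{TST}}=F^\T$. Therefore $F^{\U_k}=F^\T$ and $F^{\U_k\Sp}=F^{\sq{TS}}$ for all $k\le\omega$, and all these formulas yield $(a,b)$.

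So, for every normal form $\X$ other than $\varepsilon,\Sp,\T,\sq{ST}$, we have $a\succeq_\X b$ iff the input is not accepted. Since EXPTIME is closed under complement, the preference problem for $\X$ is EXPTIME-hard.
\end{proof}

\end{document}
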